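\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\fa}{\forall}
\newcommand{\ex}{\exists}
\newcommand{\imp}{\Rightarrow}
\newcommand{\FF}{{\cal F}}
\newcommand{\p}[1]{\mathsf{#1}}
\newcommand{\ov}[1]{\overline{#1}}

\begin{document}
\title{Decidability, Hypotheses, and Tree Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We prove the decidability of a fragment of Constructive Predicate Logic
without equality in which quantifiers of both polarities may alternate
at any depth. The restrictions bear on the use of variables in
hypotheses and in terms. The fragment contains the three decidable
fragments and the Alternating Pushdown Systems studied by Dowek and
Jiang, as well as the class of Mints. Its propositions can be compiled
into finite tree automata, and its provability problem is
{\sc Tower}-complete.
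\end{abstract}

\section{Introduction}

Our aim is to enlarge the part of Constructive Predicate Logic that can
be decided with an automaton.

Dowek and Jiang \cite{DJ15} call {\em automaton} a finitely branching
inference system whose premises are smaller than their conclusions. By
saturating inference systems, they prove the decidability of Alternating
Pushdown Systems and of three fragments of Constructive Predicate Logic.
The last of these fragments has all the connectives, negative
existential quantifiers, and arbitrary quantifiers outside implications.
None of the three allows a negative universal quantifier, so none of
them allows a pushdown rule, or transitivity, to be assumed.

We propose to restrict what a proof stores in its context, rather than
the position of quantifiers. Consider an assumption of the form
$$\fa x\,((\fa y\,(H \imp G)) \imp Q(x))$$
Each time it is used, a term is chosen for $x$, an eigenvariable is
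created for $y$, and $H$ is added to the context. If $H$ is $S(x,y)$,
the context can hold arbitrarily long paths, on which a machine can be
simulated. If $H$ is $P(y)$, the context still grows, but it soon
repeats itself up to renaming, even if $G$ relates $x$ and $y$.

Call a variable {\em strong} if it is bound by a positive universal or a
negative existential quantifier, and {\em weak} otherwise. Call
{\em hypothesis} a sub-proposition that a normal proof may add to its
context. A special case of our main theorem is that provability, without
equality, is decidable for the closed propositions in which
\begin{itemize}
\item no weak variable occurs under a function symbol, and
\item a hypothesis with a free weak variable has no other free variable.
\end{itemize}
The full fragment, written $\FF$, relaxes these conditions in three
ways. Shallow quantifiers are exempt from them. Sorts permit some
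hypotheses to relate a weak variable to other variables. Finally, weak
variables of a special sort, never free in a hypothesis, may occur under
function symbols, like the stack of a pushdown system. For each
proposition of $\FF$, we construct a finite tree automaton that
recognizes its provable instances (Theorem \ref{main}).

This fragment strictly contains the three fragments of \cite{DJ15} and
Alternating Pushdown Systems. It also contains several classes that were
proved decidable by separate arguments: the propositions without weak
variables \cite{Mints,DJ06}, the prenex propositions \cite{DV}, the
near-monadic propositions \cite{Tammet}, the level $\Sigma_1$ of the
Mints hierarchy \cite{SUZ}, and the monadic Horn clauses with shallow
linear conclusions \cite{Weidenbach,NNS,Goubault}. Such classes cannot
be combined freely: mixing the class of Mints with $\Sigma_1$ gives the
undecidable level $\Delta_2$ \cite{SUZ}. To our knowledge, even the
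special case above is new. We do not claim to cover the classes decided
by reduction to classical logic, such as those of \cite{Orevkov}.

The construction is not elementary, and this cannot be avoided:
provability in $\FF$ is {\sc Tower}-complete, already with $\imp$ and
$\fa$ only (Theorem \ref{tower}). For comparison, the class of Mints is
proved co-2-{\sc NExpTime}-hard in \cite{SUW16}, and non-elementary in
\cite{SUW15} under an extra restriction on proofs. Our lower bound needs
no restriction on proofs, but it uses weak variables.

The fragment is defined in Section \ref{secdef} and compared with the
earlier ones in Section \ref{seccases}. Section \ref{secproof} contains
the proof of the main theorem. Section \ref{seclower} gives the lower
bound and shows that, in the special case above, one free variable cannot
be replaced by two.

\section{Pieces, Hypotheses, and Sorts}
\label{secdef}

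\subsection{Pieces and Hypotheses}

We work in Constructive Predicate Logic without equality, with the
symbols $\top$, $\bot$, $\wedge$, $\vee$, $\imp$, $\fa$, $\ex$, and we
write $\neg B$ for $B \imp \bot$. The language is finite, contains a
constant $c$, and is part of the input. We fix a proposition $A$, whose
bound variables are distinct from each other and from its free
variables. The number $n \geq 2$ bounds the size of $A$, the number of
symbols of the language, and their arities.

\begin{definition}[Piece, Hypothesis]
As in \cite{DJ06}, a {\em piece} of $A$ is an occurrence of a
sub-proposition, with no substitution applied. It is {\em positive} or
{\em negative} according to whether it lies in the left side of an even
or an odd number of implications. A piece of $C$ is {\em strictly
positive in $C$} if it lies in the left side of no implication of $C$.

A variable is {\em strong} if it is bound by a positive $\fa$ or a
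negative $\ex$. The other variables of $A$ are {\em weak}.

A {\em hypothesis} is the left side of a positive implication, a side of
a negative disjunction, or the body of a negative existential
quantifier.
\end{definition}

\begin{definition}[Shallow, Deep]
A proposition $C$ is {\em tame} if no disjunction or existential
quantifier that is strictly positive in $C$ lies in the scope of a
universal quantifier of $C$.

A piece is {\em shallow} if it is strictly positive in $A$ and every
implication that contains it in its right side has a tame left side. A
variable is {\em shallow} if it is bound by a shallow piece, and
{\em deep} otherwise.
\end{definition}

A quantifier that lies outside all implications is shallow, so this
notion extends that of \cite{DJ15}.

\subsection{Sorts}

Sorts are only a device to analyze $A$. Provability always refers to the
usual, unsorted, logic.

\begin{definition}[Sorting, Cluster]
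A {\em sorting} gives a sort in $\mathbb{N} \cup \{*\}$ to each variable
of $A$ and to each argument place of each predicate symbol, in such a
way that a variable occurs only in arguments of its own sort. Variables
and arguments of sort $*$ are called {\em stack} variables and
arguments. The others are said to be {\em numbered}.

A variable is {\em mobile} if it is deep and has the same sort as some
deep strong variable, possibly itself. Two mobile variables are
{\em linked} if they are free in the same hypothesis or occur in the
same term of $A$. The {\em clusters} are the classes of the equivalence
relation on mobile variables generated by the links.
\end{definition}

\begin{definition}[The fragment $\FF$]
\label{deffragment}
The proposition $A$ is in $\FF$ if it has a sorting with the following
properties.
\begin{description}
\item[(F1)] The free variables of $A$ are stack variables. Stack
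variables are weak and are free in no hypothesis. The stack arguments of
a negative atom form either a list of distinct variables, or a single
term $f(x_1, ..., x_r)$, where $r \geq 0$ and the $x_i$ are distinct
variables.
\item[(F2)] No deep weak numbered variable occurs under a function
symbol.
\item[(F3)] If a cluster contains a weak variable $x$, then its other
variables are strong, are bound in the scope of $x$, and have sorts
greater than that of $x$.
\end{description}
\end{definition}

Only the relative order of the sorts matters. So an exhaustive search
decides membership in $\FF$ and finds a sorting.

A {\em finite tree automaton} is a finite set of rules, over unary
predicate symbols, each with a conclusion $P(f(x_1, ..., x_r))$, where
the $x_i$ are distinct variables, and with premises of the form
$Q(x_i)$. It is an automaton in the sense of \cite{DJ15}, and the
provability of a closed atom in it is decided by recursion on the term.

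\begin{theorem}[Decidability]
\label{main}
Given a proposition $A$ of $\FF$, with free variables $\ov{x}$, one can
compute a finite tree automaton, over the language extended with tuple
symbols, and a predicate symbol $Q$, such that for all closed terms
$\ov{t}$ of the original language, $(\ov{t}/\ov{x})A$ is provable if and
only if the automaton proves $Q(\langle \ov{t} \rangle)$. The time
needed is bounded by a tower of exponentials of height $n + O(1)$. In
particular, provability of the closed propositions of $\FF$ is
decidable.
\end{theorem}

\section{Particular Cases}
\label{seccases}

\begin{corollary}
\label{onesort}
Provability is decidable for the closed propositions in which no deep
weak variable occurs under a function symbol, and each hypothesis with a
free deep weak variable has no other free deep variable.
\end{corollary}

\begin{proof}
Use the sort $0$ everywhere. Each weak mobile variable is alone in its
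cluster. \qed
\end{proof}

The conditions of this corollary are vacuous when all the weak variables
are shallow. This is the case for prenex propositions, for the class of
Mints, and for the last fragment of \cite{DJ15}. It is also the case for
the first two fragments of \cite{DJ15}: there, $\imp$ and $\fa$ have no
negative occurrences, so all the positive pieces are shallow.

The corollary also covers the near-monadic propositions, which have no
function symbols besides constants and whose negative pieces have at
most one free variable. If $A$ meets its conditions and $C$ is a
conjunction of closed Horn clauses with no function symbols besides
constants, then $C \imp A$ meets them too. As $C$ can be the axioms of
equality, the corollary extends to logic with equality when all the
function symbols are constants.

Other sortings give the remaining classes. A proposition of $\Sigma_1$,
whose free variables we read as constants, has no strong variables and
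no other function symbols. With the sort $0$ everywhere, it has no
mobile variable, so it is in $\FF$. If $C$ is the conjunction of the
universally closed rules of an Alternating Pushdown System, or more
generally of a flat system (Definition \ref{defflat}), then
$C \imp P(x)$ is in $\FF$, with the sort $*$ everywhere.

\begin{example}
Let $C$ be the conjunction of the propositions
$$\begin{array}{l}
\fa x \fa x' \fa x''\,(R(x,x') \wedge R(x',x'') \imp R(x,x''))\\[2pt]
\fa x \fa s\,((\fa y \fa z\,(R(y,f(z)) \imp
   \ex u\,(R(x,u) \wedge P(y,\gamma(s))))) \imp P(x,s))\\[2pt]
\fa x \fa s\,(R(x,x) \wedge P(x,s) \imp P(x,\gamma(s)))
\end{array}$$
The proposition $C \imp \ex v\,P(f(v),c)$ belongs to none of the earlier
classes. Its hypotheses are $C$ and $R(y,f(z))$, and the variable $v$ is
shallow. It is in $\FF$, with the sort $*$ for the second place of $P$
and the sort $0$ for the other places.
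\end{example}

\section{From normal proofs to automata}
\label{secproof}

In this section, $A$ is in $\FF$, a sorting is fixed, and $\sigma_0$
maps the free variables of $A$ to closed terms. Assuming that
$\sigma_0 A$ is provable, we first bound the numbered terms of a proof,
and then the number of eigenvariables that are needed at the same time.
This leaves a finite inference system, which we saturate.

\subsection{Natural Deduction}

We use the normalization theorem, with commutative conversions
\cite{Prawitz,TS}: a provable proposition has a proof in which the major
premise of each elimination is obtained from an axiom by a chain of zero
or more $\wedge$-, $\imp$-, and $\fa$-eliminations. By $\eta$-expansion,
we may assume that a maximal such chain ends with an atom or with the
major premise of a $\bot$-, $\vee$-, or $\ex$-elimination. We record, in
such a proof, the piece from which each proposition comes. Variables
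that do not occur in $A$ are called {\em names}.

\begin{definition}[Closure, Derivation]
A {\em closure} is a pair $(B,\sigma)$, where $B$ is a piece and
$\sigma$ gives a {\em value} to each variable that is free in $A$ or has
$B$ in its scope. Values are terms whose variables are names. A
{\em derivation} is a finite tree of sequents
$\Gamma \vdash (B,\sigma)$, where $\Gamma$ is a set of closures of
hypotheses, with root $\vdash (A,\sigma_0)$, built with the following
rules.
\begin{itemize}
\item The axiom $\Gamma \vdash (H,\sigma)$, for
$(H,\sigma) \in \Gamma$.
\item The introductions of Natural Deduction, for positive pieces, and
its eliminations, for negative pieces. The conclusion of a $\bot$-,
$\vee$-, or $\ex$-elimination is positive. The closure introduced or
eliminated is called {\em principal}. Its immediate sub-pieces inherit
its substitution, extended in the case of a quantifier with a value: a
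term for a weak variable, an eigenvariable for a strong one.
\item The {\em match} rule, which infers $\Gamma \vdash (P',\sigma')$
from $\Gamma \vdash (P,\sigma)$, when $P$ is a negative atom, $P'$ is a
positive atom, and $\sigma P = \sigma' P'$.
\end{itemize}
Moreover, each name in the tree is the eigenvariable of exactly one
rule, and occurs only in the subtree of the premise for which it is
created.
\end{definition}

If $\sigma_0 A$ is provable, a derivation exists. Take a normal proof,
rename its eigenvariables apart, and replace its other free variables
with $c$. Then label the introductions from the root upwards and each
chain of eliminations from its axiom downwards, inserting a match where
a chain ends with an atom.

By induction on the depth of $B$ in $A$, each closure $(B,\sigma)$ of a
derivation has the following property.
\begin{quote}
$(\dagger)$ For each bound variable $x$ in the domain of $\sigma$, the
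value $\sigma(x)$ was chosen by a rule whose principal piece binds $x$,
and $\sigma$ extends the substitution of the principal closure of this
rule.
\end{quote}
An eigenvariable is given the sort of the variable for which it is
created.

\subsection{Eliminating large terms: the trunk}

The {\em trunk} of a derivation is the set of the nodes whose right side
is a closure of a shallow piece. Such a node is the root, or a premise
of the introduction of a shallow piece, or a minor premise of a $\vee$-
or $\ex$-elimination. Hence the nodes below a node of the trunk are in
the trunk. We let $w = 2^{n+1}$ and $h = n(w+1)$.

\begin{lemma}[Trunk]
\label{trunk}
In a derivation with the least number of nodes, the trunk has fewer than
$w$ nodes.
\end{lemma}

\begin{proof}
We first check, by induction from the root, two facts about a node of
the trunk. Each hypothesis of its context is strictly positive in the
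tame left side of a shallow implication. And the values of the bound
variables in its sequent were chosen by rules below it. The case of an
introduction is immediate. In a $\vee$- or $\ex$-elimination, the
principal piece $D$ is reached from a hypothesis $H$ of the context by a
chain of eliminations. So $D$ is strictly positive in the tame
proposition containing $H$. By tameness, the chain contains no
$\fa$-elimination. Thus $D$ has the same substitution as $H$, and both
facts pass to the minor premises.

Suppose that a piece is principal at two inner nodes of a branch of the
trunk, and take the lowest repetition. The rules are not introductions,
because each introduction makes the piece on the right side smaller. So
they eliminate the same disjunction or existential piece $D$. Below the
repetition, each variable has received at most one value on this branch.
Hence both rules have the same principal closure.

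If $D$ is a disjunction, one of its sides is already in the context of
the upper rule. So one minor premise of this rule equals its conclusion,
and the rule can be removed. If $D$ is existential, replace the
eigenvariable of the upper rule with that of the lower one, in the
subtree of the minor premise. This premise becomes equal to the
conclusion, and again the rule can be removed.

Both cases contradict minimality. So a branch of the trunk has at most
$n$ inner nodes, each with at most two premises in the trunk. \qed
\end{proof}

We now erase the parts of the terms that the proof does not inspect.
Bounding the terms of a proof from its shape is a classical idea, see
\cite{KP}. Here the bound depends only on the trunk. Let $X_0$ be the
set of the eigenvariables of the rules whose conclusion is in the trunk.

\begin{lemma}[Values]
\label{values}
If $\sigma_0 A$ is provable, there is a derivation in which
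$|X_0| \leq w$ and
\begin{enumerate}
\item each value of a variable of sort $i \in \mathbb{N}$ is $c$, an
eigenvariable of sort $i$, or a term $\sigma' s$, where $(P,\sigma')$ is
an atomic closure of the derivation and $s$ is a non-variable subterm of
an argument of sort $i$ of $P$,
\item the values of the numbered variables have height at most $h$,
\item the values of the stack variables are closed, and those of the
other non-mobile variables have all their names in $X_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with the derivation of Lemma \ref{trunk}. Let $U_i$ be the set of
the terms $\sigma' s$ described in the first item. Define
$\rho_i(a) = a$ if $a$ is an eigenvariable of sort $i$,
$$\rho_i(f(t_1, ..., t_r)) = f(\rho_i(t_1), ..., \rho_i(t_r))
\quad \mbox{if } f(t_1, ..., t_r) \in U_i$$
and $\rho_i(t) = c$ in all other cases. Let $\rho_*$ replace every name
with $c$. In each substitution $\sigma$, apply $\rho_i$ to the values of
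the variables of sort $i \in \mathbb{N} \cup \{*\}$, and call the result
$\sigma^\rho$.

If $(P,\sigma)$ is an atomic closure and $s$ is a subterm of an argument
of sort $i$ of $P$, then $\sigma^\rho s = \rho_i(\sigma s)$, by
induction on $s$. So the match rules remain correct. The other rules
also do, as the values of the strong variables are unchanged and no name
is added to a value. The root and the size of the trunk are unchanged,
and the same equation gives the first item.

By (F2), the variables of a term $s$ as in the first item are strong or
shallow. The shallow weak numbered variables take at most $w$ values in
all, since these values are chosen in the trunk. List them by increasing
height, leaves having height $0$. If the $j$-th one is $\sigma' s$, the
values of the variables of $s$ are names or earlier members of the list.
So its height is at most $jn$. Using the first item once more, every
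value of a numbered variable has height at most $n + wn = h$.

The value of a shallow variable occurs at a node of the trunk, so its
names are in $X_0$. Consider finally a deep non-mobile variable of sort
$i \in \mathbb{N}$. All the strong variables of sort $i$ are shallow. So
the eigenvariables of sort $i$ are in $X_0$, and the terms $s$ of the
first item contain only shallow variables. This proves the third item.
\qed
\end{proof}

\subsection{Eliminating repeated hypotheses: the forest}

We fix a derivation given by Lemma \ref{values}. In a forest, the
{\em path} of a node is the sequence of the nodes from a root to this
node.

\begin{lemma}[Forest]
\label{forest}
The names of the derivation can be arranged in a forest, whose paths
have at most $n$ nodes, such that for each closure $(H,\sigma)$ of a
hypothesis in the derivation, the names of $\sigma H$ that are not in
$X_0$ lie on one path.
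\end{lemma}

\begin{proof}
For each sort, and each value $t$ of a mobile variable of this sort, fix
one description of $t$ as in the first item of Lemma \ref{values}. If
$t$ is an eigenvariable created for a deep variable, its {\em anchor} is
$t$. If $t$ is $\sigma' s$ and $s$ contains a deep variable, its anchor
is $\sigma'(y)$, where $y$ is the deep variable of $s$ with the
innermost binder. In the other cases, $t$ has no anchor and all its
names are in $X_0$. By (F2), the deep variables of $s$ are strong. So
they are mobile and in one cluster, and an anchor is an eigenvariable of
the sort under consideration.

Let $a$ be an eigenvariable created for a deep variable $y$, and let
$\sigma$ be the substitution of the principal closure of its rule. Let
$z$ be the innermost variable of the cluster of $y$ in the domain of
$\sigma$. The parent of $a$ is the anchor of $\sigma(z)$, when $z$ and
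this anchor exist. All the other names are roots.

Follow the parents from some name, and look at the variables of $A$ for
which the names met were created. If $z$ is strong, the step leads to a
variable of the same cluster, bound further out. If $z$ is weak, it
leads to a strong variable $y'$ with the sort of $z$. By (F3), the
cluster of $y'$ either has no weak variable, and is then never left, or
has a weak variable of sort smaller than that of $z$. So no cluster is
entered twice, and no variable is met twice. Thus we have a forest whose
paths have at most $n$ nodes.

Now let $\sigma$ be any substitution of the derivation, and let
$z_1, ..., z_r$ be the variables of a cluster that are in its domain,
outermost first. By (F3), $z_2, ..., z_r$ are strong. By $(\dagger)$,
the parent of $\sigma(z_{j+1})$ is the anchor of $\sigma(z_j)$, whenever
this anchor exists. In particular, the values of the strong variables in
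this list are consecutive on a path.

Apply this last fact to $\sigma'$ and to the cluster of the deep
variables of $s$, for a value described as $\sigma' s$. It shows that
the names of a value that are outside $X_0$ lie on the path of its
anchor. Hence the names of $\sigma(z_1), ..., \sigma(z_r)$ that are
outside $X_0$ all lie on one path. To conclude, note that the mobile
free variables of a hypothesis are in one cluster, and that its other
free variables contribute only names of $X_0$. \qed
\end{proof}

A proposition is {\em small} if it is obtained from a piece by replacing
the free numbered variables with terms of height at most $h$ whose
variables are names. The stack variables are left in place. A small
proposition contains at most $n^{h+1}$ names, and it remains small when
names are substituted for names.

The {\em shape} of a closure $(B,\sigma)$ is the small proposition
obtained by applying $\sigma$ to the numbered variables only. By (F1),
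the shape of a closure $(H,\sigma)$ of a hypothesis is $\sigma H$. From
now on, we identify a context with the set of its shapes.

Let $m = w + 6n^{h+1} + 1$, and let $p$ be the number of small
propositions over a given set of $m+n$ names. Let
$$g_0 = 0 \qquad g_{j+1} = 2^{p+g_j} \qquad N = m + n\,(g_n)^n$$
The next lemma merges the subtrees of the forest that carry the same
information. For propositions without weak variables, a bound on the
number of eigenvariables is due to Mints \cite{Mints}, and such a
merging is done by the cleaning of brackets in \cite{DJ06}. The same
argument bounds the size of the cores of graphs of bounded tree-depth
\cite{NO}. We need a form of it in which a few arbitrary names are kept
fixed.

\begin{lemma}[Folding]
\label{folding}
Let $\Gamma$ be a context of the derivation and $X \supseteq X_0$ a set
of at most $m$ names. There is a map $\varphi$ from names to names,
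fixing each element of $X$, such that $\varphi\Gamma \subseteq \Gamma$,
and $X$ and $\varphi\Gamma$ together contain at most $N$ names.
\end{lemma}

\begin{proof}
Restrict the ancestor order to the names of $\Gamma$ outside $X$. This
is again a forest, and the names outside $X$ of each member of $\Gamma$
lie on one of its paths. Fix new names $d_1, ..., d_n$. The {\em label}
of a node with path $a_1, ..., a_k$ is the set of the members of
$\Gamma$ whose names are in $X \cup \{a_1, ..., a_k\}$, with each $a_j$
renamed to $d_j$. Its {\em type} is the pair formed with its label and
the set of the types of its children. There are at most $2^p$ labels.
So the nodes whose path has length $k$ have at most $g_{n-k+1}$ types.

Select one root of each type that occurs among the roots. Recursively,
for each selected node, select one child of each type that occurs among
its children. At most $n\,(g_n)^n$ nodes are selected. Let $\varphi$ map
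a root to the selected root of the same type, and a child $b$ of $a$ to
the selected child of $\varphi(a)$ that has the type of $b$. This child
exists because $a$ and $\varphi(a)$ have the same type. Let $\varphi$
fix all the other names.

The map $\varphi$ sends the path of $a$, in order, to the path of
$\varphi(a)$, and these two nodes have the same label. So it sends each
member of $\Gamma$ to a member of $\Gamma$. \qed
\end{proof}

\subsection{Eliminating fresh names: a flat system}

\begin{definition}[Flat system]
\label{defflat}
A {\em flat system} is a finite set of rules whose premises and
conclusions are atoms with unary predicate symbols. The premises are
arbitrary. Each conclusion is $P(x)$, or $P(f(x_1, ..., x_r))$ with
distinct variables $x_i$. Proofs are built with the closed instances of
the rules.
\end{definition}

Fix a set $V$ of $N$ names. A {\em state} is a sequent $\Gamma \vdash B$
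of small propositions, with names in $V$, such that no stack variable is
free in the set $\Gamma$. There are finitely many states, and $\vdash A$
is one of them. Add to the language a tuple symbol of each arity from
$0$ to $n$. For each state $S$, take a unary predicate symbol $[S]$ and
write $\widehat{S}$ for the atom $[S](\langle \ov{x} \rangle)$, where
$\ov{x}$ lists, in a fixed order, the stack variables free in $S$.

For a small atom $B$, let $B^-$ be $B$ with its stack arguments erased.
Let $B^*$ be its stack argument if it has exactly one, and the tuple of
its stack arguments otherwise. For each state $\Gamma \vdash B$ with $B$
atomic, we also use a unary predicate symbol $[\Gamma;B^-]$, which
depends only on $\Gamma$ and $B^-$.

\begin{definition}[The system ${\cal S}$]
The system ${\cal S}$ has three kinds of rules.
\begin{itemize}
\item {\em Logical rules.} For each instance of a rule of Natural
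Deduction, axiom included, whose premises $S_1, ..., S_k$ and conclusion
$S$ are states, and whose eigenvariable, if any, is in $V$, the rule
$$\frac{\widehat{S_1} \quad ... \quad \widehat{S_k}}{\widehat{S}}$$
\item {\em Matching rules.} For each state $S = (\Gamma \vdash B)$ with
$B$ atomic, the rules
$$\frac{[\Gamma;B^-](B^*)}{\widehat{S}}
\qquad\qquad
\frac{\widehat{S}}{[\Gamma;B^-](B^*)}$$
the second only when the stack arguments of $B$ have the form that (F1)
requires of negative atoms.
\item {\em Renaming rules.} For each map $\theta : V \to V$ and states
$S = (\Gamma \vdash B)$ and $S' = (\Gamma' \vdash \theta B)$ with
$\theta\Gamma \subseteq \Gamma'$, the rule with premise $\widehat{S}$
and conclusion $\widehat{S'}$.
\end{itemize}
\end{definition}

This system is flat. It is computed from $A$ and does not depend on
$\sigma_0$.

\begin{lemma}[Soundness and Completeness]
\label{complete}
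Let $\ov{x}$ be the free variables of $A$. The proposition $\sigma_0 A$
is provable if and only if ${\cal S}$ proves
$[\vdash A](\langle \sigma_0 \ov{x} \rangle)$.
\end{lemma}

\begin{proof}
For soundness, let $[S](t)$ mean that $t$ is a tuple of the right length
and that $S$ becomes provable when the components of $t$ are substituted
for its stack variables. Let $[\Gamma;B^-](t)$ mean that filling the
stack places of $B^-$ with $t$, or with its components, gives an atom
provable from $\Gamma$. The logical rules preserve this meaning, because
an instance of a rule remains one when closed terms are substituted for
variables other than its eigenvariable. The matching rules preserve it
by definition, and the renaming rules by substitution and weakening. So
$\sigma_0 A$ is provable in the language with tuples, hence in the
original one.

For completeness, take a derivation given by Lemma \ref{values}.
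Consider a node $\Gamma \vdash (B,\sigma)$. Let $B^\circ$ be the shape
of its right side and $\ov{y}$ the free stack variables of $B$. We
prove, by induction on the subtree of this node, that for every map
$\theta$ from names to $V$ and every state
$\Gamma'' \vdash \theta B^\circ$ with
$\theta\Gamma \subseteq \Gamma''$, the system ${\cal S}$ proves
$$[\Gamma'' \vdash \theta B^\circ](\langle \sigma \ov{y} \rangle)$$
At the root, this is the result.

Apart from $\Gamma$, the last rule involves at most six closures: the
right sides of its conclusion and premises, and the hypotheses it
discharges. Let $X$ consist of $X_0$, the names in the shapes of these
closures, and the eigenvariable of the rule, if any. Then $|X| \leq m$.
Let $\varphi$ be given by Lemma \ref{folding}, and let
$\Gamma' = \varphi\Gamma$. Let $Y$ be the set of the names of $X$ and
$\Gamma'$. As $|Y| \leq N$, there is a map $\iota$ from names to $V$
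that is injective on $Y$.

Each premise has the form $\Gamma, \Delta_j \vdash (B_j,\sigma_j)$,
where $\Delta_j$ is empty or is a discharged hypothesis. The map
$\varphi$ fixes $\Delta_j$ and $B_j^\circ$. So the induction hypothesis,
with the map $\iota \circ \varphi$, gives the atom of the state
$$\iota\Gamma', \iota\Delta_j \vdash \iota B_j^\circ$$
at the stack values given by $\sigma_j$. From these atoms we derive that
of the state $\iota\Gamma' \vdash \iota B^\circ$, at the stack values
given by $\sigma$.
\begin{itemize}
\item If the rule is an axiom, then
$B^\circ = \varphi B^\circ \in \Gamma'$, and a logical rule applies.
\item If it is an introduction or an elimination, these states form an
instance of the same rule, a quantified stack variable being
instantiated with itself. The eigenvariable condition holds because
$\Gamma' \subseteq \Gamma$ and $\iota$ is injective on $Y$. The stack
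values are compatible. Indeed, the substitutions involved extend one
another, except for the major premise of a $\bot$-, $\vee$-, or
$\ex$-elimination, which has no free stack variable, by (F1). So a
closed instance of a logical rule applies.
\item If it is a match, the two shapes have the same predicate symbol
and the same numbered arguments, and their stack arguments have the same
values. We apply the second matching rule, for the negative atom, and
then the first, for the positive one.
\end{itemize}
Finally, choose $\theta' : V \to V$ such that $\theta' \circ \iota$
agrees with $\theta$ on $Y$. Then
$\theta'\iota B^\circ = \theta B^\circ$ and
$\theta'\iota\Gamma' = \theta\Gamma' \subseteq \theta\Gamma \subseteq
\Gamma''$, so a renaming rule concludes. \qed
\end{proof}

\subsection{Eliminating large premises: saturation}

The last step is a known result \cite{Weidenbach,NNS,Goubault}, which
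extends the saturation of Alternating Pushdown Systems. We include a
short proof.

\begin{lemma}[Saturation]
\label{saturation}
From a flat system, over a finite language with a constant, one can
compute in elementary time a finite tree automaton that proves the same
closed atoms.
\end{lemma}

\begin{proof}
Replace each rule with a conclusion $P(x)$ by its instances where $x$ is
$f(\ov{y})$, for each symbol $f$ and new variables $\ov{y}$. The closed
instances are the same.

For a finite tree automaton $I$ and a map $\nu$ from variables to sets
of predicate symbols, define $|x|_\nu = \nu(x)$. Define
$|f(t_1, ..., t_r)|_\nu$ as the set of the $P$ such that $I$ has a rule
with conclusion $P(f(x_1, ..., x_r))$ whose premises $Q(x_i)$ all
satisfy $Q \in |t_i|_\nu$. For a closed term $t$, we have $P \in |t|$ if
and only if $I$ proves $P(t)$. Call {\em inhabited} the sets $|t|$ with
$t$ closed. They are computed by iteration from the constants.

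Start with $I$ empty and repeat the following step. Take a rule of the
flat system, with premises $Q_j(s_j)$ and conclusion
$P(f(x_1, ..., x_r))$, and a map $\nu$ such that $Q_j \in |s_j|_\nu$ for
all $j$, and $\nu(z)$ is inhabited for each variable $z$ of the rule
other than the $x_i$. Add to $I$ the rule with the same conclusion and
with the premises $Q(x_i)$, for all $i$ and $Q \in \nu(x_i)$. There are
exponentially many possible rules, so this stops in elementary time.

All along, the closed instances of the rules of $I$ preserve provability
in the flat system. Indeed, take a closed instance of a new rule, with
provable premises. Extend its substitution to a substitution $\theta$,
by giving each other variable $z$ a closed term $t$ with $|t| = \nu(z)$.
Then $Q(\theta x)$ is provable for each variable $x$ and each
$Q \in \nu(x)$. By induction on $s$, using the earlier rules of $I$,
$Q(\theta s)$ is provable for each $Q \in |s|_\nu$. So the premises
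$Q_j(\theta s_j)$ are provable, and so is the conclusion.

Conversely, suppose that the final automaton proves the premises of the
instance, under a closed substitution $\theta$, of a rule of the flat
system. With $\nu(x) = |\theta x|$, we have $|s|_\nu = |\theta s|$ for
all $s$. So the step applies to this rule and this $\nu$. The rule it
adds is already in $I$, and proves the conclusion. \qed
\end{proof}

Theorem \ref{main} follows from Lemmas \ref{complete} and
\ref{saturation}, with $Q = [\vdash A]$. As for the time, the numbers
$h$, $m$, and $p$ are bounded by fixed elementary functions of $n$. So
$N$ is bounded by a tower of height $n + O(1)$, and the construction and
saturation of ${\cal S}$ are elementary in $N$.

\section{Lower bounds}
\label{seclower}

\subsection{Counter Machines}

Let $M$ be a deterministic counter machine, started with all its
counters at zero. Take a constant $o$ and, for each control state $q$, a
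predicate symbol with one argument per counter. Given a binary predicate
symbol $\p{S}$ and a proposition $\p{F}$, let $\Pi(\p{S},\p{F})$ be the
conjunction of the following universally closed clauses. For the initial
and final states, we take $q_0(o, ..., o)$ and
$q_f(\ov{x}) \imp \p{F}$. For an increment, a decrement, and a
successful zero test, we take, respectively,
$$\begin{array}{c}
\p{S}(x,x') \wedge q(...,x,...) \imp q'(...,x',...)\\
\p{S}(x,x') \wedge q(...,x',...) \imp q'(...,x,...)\\
q(...,o,...) \imp q'(...,o,...)
\end{array}$$
We use two properties of these clauses.
\begin{description}
\item[(M1)] If $M$ halts with no counter exceeding $r$, then $\p{F}$ is
provable from $\Pi(\p{S},\p{F})$ and any chain
$\p{S}(o,a_0), \p{S}(a_0,a_1), ..., \p{S}(a_{r-2},a_{r-1})$. The proof
follows the run.
\item[(M2)] Let $r \leq \infty$. In the domain $\{-1,0,1,...\}$,
interpret $o$ as $-1$, $\p{S}$ as $\{(i-1,i) \mid 0 \leq i < r\}$, and
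$\p{F}$ as false. If $M$ has no halting run with counters at most $r$,
this extends to a classical model of $\Pi(\p{S},\p{F})$. It suffices to
interpret $q$ as the set of the counter values reached in state $q$
within this bound, each decreased by one.
\end{description}

\subsection{Towers of exponentials}

Let $T_0 = 1$, $T_{k+1} = 2^{T_k}$, and $I_k = \{0, ..., T_k - 1\}$. The
class {\sc Tower} consists of the problems decidable in time $T_{e(n)}$,
for some elementary function $e$. The following problem is
{\sc Tower}-hard under elementary reductions
\cite[Sections 2.3.2 and 4.1.1]{Schmitz}: given $M$ and $K \geq 1$, does
$M$ halt with no counter exceeding $T_{K-1}$?

We represent a number of $I_k$ by its binary digits, whose positions are
numbers of $I_{k-1}$. Such nested counters go back to Stockmeyer
\cite{Stockmeyer}, and trees of eigenvariables are used for lower bounds
in \cite{SUW15,SUW16}. Here, the hypotheses only attach a number to its
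digits. The fact that a number under construction must be the successor
of an earlier one is kept in the goal, where weak variables are allowed.

We use the predicate symbols below, for $0 \leq k \leq K$ and
$b, e \in \{0,1\}$. The last five are used only for $k \geq 1$. The
table gives their meaning in the domain $\{-1,0,1,...\}$, digit $0$
being the least significant.
\begin{center}
\begin{tabular}{l@{\quad}p{8.2cm}}
$\p{S}_k(x,y)$ & $y = x+1$ and $y \in I_k$\\
$\p{U}_k(x)$ & $x + 1 \in I_k$\\
$\p{L}_k(x)$ & $x = T_k - 1$\\
$\p{G}_k(x_K,y_K,...,x_k,y_k)$ & $\p{S}_j(x_j,y_j)$ is false for some
  $j$ with $k \leq j \leq K$\\
$\p{B}^b_k(x,v)$ & $x \in I_k$, $v \in I_{k-1}$, and digit $v$ of $x$ is
  $b$\\
$\p{D}^b_k(x,u)$ & $\p{B}^b_k(x,u+1)$\\
$\p{N}^b_k(x,u)$ & $\p{B}^b_k(x+1,u+1)$\\
$\p{C}^e_k(x,u)$ & $u = -1$ and $e = 1$; or $x \in I_k$,
  $u \in I_{k-1}$, and $e$ is the product of the digits $0, ..., u$ of
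  $x$\\
$\p{R}_k(x,y,u)$ & $u = -1$; or $u \in I_{k-1}$, and $x+1$ and $y$ are
  in $I_k$ and have the same digits $0, ..., u$
\end{tabular}
\end{center}
Let $\p{F}$ be a new nullary symbol. Let $\Theta$ be the conjunction of
$\Pi(\p{S}_{K-1},\p{F})$, of $\p{U}_0(o)$, of
$\fa x \fa y\,(\p{F} \imp \p{G}_K(x,y))$, and of the universal closures
of the following clauses, for $1 \leq k \leq K$, where $\oplus$ is
addition modulo $2$.
$$\begin{array}{l}
\p{U}_k(o) \qquad\qquad \p{C}^1_k(x,o) \qquad\qquad \p{R}_k(x,y,o)\\[2pt]
\p{B}^0_k(x,v) \imp \p{U}_k(x)\\[2pt]
\p{B}^b_k(x,v) \wedge \p{S}_{k-1}(u,v) \imp \p{D}^b_k(x,u)\\[2pt]
\p{C}^e_k(x,u) \wedge \p{D}^b_k(x,u) \wedge \p{S}_{k-1}(u,v)
   \imp \p{C}^{be}_k(x,v)\\[2pt]
\p{C}^1_k(x,u) \wedge \p{L}_{k-1}(u) \imp \p{L}_k(x)\\[2pt]
\p{U}_{k-1}(u) \imp \p{N}^0_k(o,u)\\[2pt]
\p{U}_k(x) \wedge \p{C}^e_k(x,u) \wedge \p{D}^b_k(x,u)
   \imp \p{N}^{b \oplus e}_k(x,u)\\[2pt]
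\p{R}_k(x,y,u) \wedge \p{N}^b_k(x,u) \wedge \p{D}^b_k(y,u)
   \wedge \p{S}_{k-1}(u,v) \imp \p{R}_k(x,y,v)\\[2pt]
\p{R}_k(x,y,u) \wedge \p{L}_{k-1}(u) \imp \p{S}_k(x,y)\\[2pt]
\p{G}_k(\ov{z},x,y) \imp \p{G}_{k-1}(\ov{z},x,y,u,v)
\end{array}$$
Let $H_0(y)$ be $\p{S}_0(o,y) \wedge \p{L}_0(y)$. For $k \geq 1$, let
$H_k(y)$ be the conjunction, for $b \in \{0,1\}$, of
$$\begin{array}{l}
\fa \ov{z}\,\fa x\,\fa u\,\big(\p{N}^b_k(x,u) \imp\\
\qquad (\fa v\,(\p{B}^b_k(y,v) \imp H_{k-1}(v) \imp
   \p{G}_{k-1}(\ov{z},x,y,u,v))) \imp \p{G}_k(\ov{z},x,y)\big)
\end{array}$$
Finally, let
$$A_{M,K} \;=\; \Theta \imp \fa y\,(H_K(y) \imp \p{G}_K(o,y))$$

\begin{lemma}
\label{model}
If $A_{M,K}$ is provable, then $M$ halts with no counter exceeding
$T_{K-1}$.
\end{lemma}

\begin{proof}
Otherwise, consider the classical structure given by the table and by
(M2). Each clause of $\Theta$ is true in it. For the clause with
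$\oplus$, note that $e$ is the carry into position $u+1$ when $x$ is
incremented.

We show, by induction on $k$, that $H_k(y)$ is true for all $y \in I_k$.
This is clear for $k = 0$. For $k \geq 1$, suppose that
$\p{N}^b_k(x,u)$ is true and $\p{G}_k(\ov{z},x,y)$ is false. Then
$y = x+1$, and $v = u+1$ is in $I_{k-1}$. So $\p{B}^b_k(y,v)$ and
$H_{k-1}(v)$ are true, while $\p{G}_{k-1}(\ov{z},x,y,u,v)$ is false.
Hence the second premise in $H_k(y)$ is false, as required.

As $H_K(0)$ is true and $\p{G}_K(-1,0)$ is false, $A_{M,K}$ is false,
hence not provable. \qed
\end{proof}

For the converse, we define codes in a context containing $\Theta$. The
constant $o$ {\em codes} $-1$ at every level. A term $y$ codes $0$ at
level $0$ if $H_0(y)$ is in the context. For $k \geq 1$, a term $y$
codes $i \in I_k$ at level $k$ if, for each $j \in I_{k-1}$, it has a
{\em witness}: a term $v_j$ coding $j$ at level $k-1$, such that
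$\p{B}^b_k(y,v_j)$ is in the context, where $b$ is digit $j$ of $i$. We
let $v_{-1} = o$. Codes remain codes when the context is extended.

\begin{lemma}
\label{arith}
Let $x$ code $i$ at level $k$. If $i = T_k - 1$, then $\p{L}_k(x)$ is
provable. Otherwise, the following are provable: $\p{U}_k(x)$;
$\p{S}_k(x,y)$, for each code $y$ of $i+1$; and, if $k \geq 1$,
$\p{N}^b_k(x,u)$, whenever $j \in I_{k-1}$, $u$ codes $j-1$ at level
$k-1$, and $b$ is digit $j$ of $i+1$.
\end{lemma}

\begin{proof}
By induction on $k$. The case $k = 0$ holds by definition. Let
$k \geq 1$, and assume first that $i \geq 0$, with witnesses $v_j$. For
each code $u$ of $j-1$, the induction hypothesis gives
$\p{S}_{k-1}(u,v_j)$, hence $\p{D}^b_k(x,u)$, where $b$ is digit $j$ of
$i$. Next, by induction on $j$, we get $\p{C}^e_k(x,v)$ for each code
$v$ of $j$, where $e$ is the product of the digits $0, ..., j$ of $i$.
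The step uses $\p{S}_{k-1}(v_{j-1},v)$. If all the digits are $1$, this
gives $\p{L}_k(x)$. Otherwise a digit $0$ gives $\p{U}_k(x)$, and the
clause with $\oplus$ gives the claim on $\p{N}^b_k$.

If $i = -1$, then $\p{U}_k(o)$ is a clause, and the claim on
$\p{N}^b_k$ follows from $\p{U}_{k-1}(u)$.

In both cases, let $y$ code $i+1$, with witnesses $v'_j$. By induction
on $j$, the claims on $\p{N}^b_k$ for $x$ and on $\p{D}^b_k$ for $y$
give $\p{R}_k(x,y,v'_j)$. The last witness gives $\p{S}_k(x,y)$. \qed
\end{proof}

\begin{lemma}
\label{build}
Let $\Gamma$ contain $\Theta$ and $H_k(y)$, and let $x$ code
$i < T_k - 1$ at level $k$ in $\Gamma$. For any terms $\ov{z}$, if
$\p{G}_k(\ov{z},x,y)$ is provable in every extension of $\Gamma$ in
which $y$ codes $i+1$ at level $k$, then it is provable in $\Gamma$.
\end{lemma}

\begin{proof}
By induction on $k$. If $k = 0$, then $y$ already codes $i + 1 = 0$. Let
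$k \geq 1$. We prove, by induction on $j$ from $T_{k-1}$ down to $0$,
that the goal is provable in every extension of $\Gamma$ in which $y$
has witnesses for the digits of $i+1$ below $j$. For $j = T_{k-1}$ this
is the assumption, and for $j = 0$ it gives the result.

Let $j < T_{k-1}$, let $u$ be $v_{j-1}$, and let $b$ be digit $j$ of
$i+1$. By Lemma \ref{arith}, $\p{N}^b_k(x,u)$ is provable. Using
$H_k(y)$, it suffices to prove $\p{G}_{k-1}(\ov{z},x,y,u,v)$, for a new
variable $v$, after adding $\p{B}^b_k(y,v)$ and $H_{k-1}(v)$ to the
context. By the induction hypothesis on $k$, it suffices to prove it in
every further extension in which $v$ codes $j$. In such an extension,
$y$ has witnesses for the digits below $j+1$. So $\p{G}_k(\ov{z},x,y)$
is provable there, and the last clause displayed above concludes. \qed
\end{proof}

\begin{theorem}[Complexity]
\label{tower}
Provability of the closed propositions of $\FF$ is {\sc Tower}-complete
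under elementary reductions. It is already {\sc Tower}-hard for those
built with $\imp$ and $\fa$ only, with one constant and no other
function symbol, in which no hypothesis has a free weak variable.
\end{theorem}

\begin{proof}
The upper bound is part of Theorem \ref{main}. Suppose that $M$ halts
with no counter exceeding $T_{K-1}$. In a context where $y$ codes $0$ at
level $K$, its witnesses form an $\p{S}_{K-1}$-chain of length $T_{K-1}$
from $o$, by Lemma \ref{arith}. So $\p{F}$ is provable, by (M1), and so
is $\p{G}_K(o,y)$. By Lemma \ref{build}, $A_{M,K}$ is provable. Lemma
\ref{model} is the converse.

The proposition $A_{M,K}$ is computed in exponential time. Its
conjunctions are all on the left of implications and are removed by
currying. Its hypotheses are then the conjuncts of $\Theta$, those of
the propositions $H_k$, and the atoms $\p{B}^b_k(y,v)$ assumed inside
the latter. Their free variables are all strong. \qed
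\end{proof}

\subsection{Hypotheses with two variables}

The last theorem shows that the bound of one variable in Corollary
\ref{onesort} is needed for each of the three kinds of hypotheses. Its
proof is a standard encoding. The case of implications is close to the
undecidability of $\Delta_2$ \cite{SUZ}.

\begin{theorem}[Undecidability]
Choose one of the three kinds of hypotheses. Provability is undecidable
for the closed propositions, with one constant and no other function
symbol, in which the hypotheses of this kind have at most two free
variables and all the other hypotheses are closed.
\end{theorem}

\begin{proof}
According to the kind chosen, let $E$ be one of the propositions
$$\begin{array}{c}
\fa x\,\neg \fa y\,\neg \p{S}(x,y)
\qquad\qquad
\fa x\,\ex y\,\p{S}(x,y)\\[2pt]
(\fa x\,\neg \fa y\,\p{S}'(x,y)) \wedge
\fa x \fa y\,(\p{S}(x,y) \vee \p{S}'(x,y))
\end{array}$$
The proposition $\neg(\Pi(\p{S},\bot) \wedge E)$ has the required form.
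If $M$ does not halt, it is false in the structure given by (M2) for
$r = \infty$, with $\p{S}'$ the complement of $\p{S}$.

Suppose that $M$ halts. Each choice of $E$ constructively implies
$\fa x\,\neg \fa y\,\neg \p{S}(x,y)$. So, when proving $\bot$, we may
assume $\p{S}(t,a)$ for any term $t$ and a new variable $a$. Repeating
this builds a chain of any finite length from $o$, and (M1) gives
$\bot$. Thus the proposition is provable if and only if $M$ halts. \qed
\end{proof}

\end{document}
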